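\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}

\title{\LARGE \bf Probabilistic Input-to-State Stability of Stochastic\\
Model Predictive Control via a Linear Growth Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbounded noise can make a stochastic model predictive controller infeasible, in which case a back-up controller has to take over.
For stable linear systems with zero back-up input, Pfefferkorn and Findeisen showed that the resulting closed loop is input-to-state stable in probability, a finite-horizon property.
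We prove their theorem by a scaling argument and Markov's inequality.
The proof needs only positive definite quadratic costs, compact convex constraints containing the origin, and feasibility near the origin.
It involves no decrease condition, martingale, or recurrence argument.
The comparison functions depend on the horizon, as the definition permits.
An example shows that one cannot in general have a decay term independent of the horizon while both functions are independent of the noise distribution.
We do obtain such functions for stable systems with standard terminal conditions and a positive feasibility margin.
\end{abstract}

\section{Introduction}

Model predictive control (MPC) computes each input by solving a constrained optimal control problem for the current state \cite{Rawlings}.
Its stability is usually established by shifting the previous solution, which shows at once that the problem stays feasible and that its optimal value decreases \cite{Mayne}.

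Stochastic MPC accounts for random disturbances through chance constraints.
If the disturbances are unbounded, a single realization can move the state out of the feasible set, and the shifting argument no longer suffices.
One response is to bound the probability that the shifted solution fails, as in \cite{Primbs}.
Another is to add a back-up controller.
For bounded noise, this is done in \cite{Brudigam}, where the mismatch between the two control laws is treated as a further disturbance.
For stable plants with bounded inputs and no state constraints, mean-square boundedness under unbounded noise is shown in \cite{Hokayem}.

Pfefferkorn and Findeisen \cite{PF} study the policy that applies the MPC input where it exists and zero elsewhere.
Their main result, \cite[Theorem~3]{PF}, is that the closed loop is input-to-state stable in probability (ISSp) in the sense of \cite{Culbertson}.
Its proof, the only one we know of, combines two Lyapunov functions, the regularity of parametric quadratic programs, the martingale-based Lyapunov criterion of \cite{Culbertson}, and the recurrence of the feasible set.

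We replace this chain by one observation.
Scaling down a feasible input sequence shows that the optimal cost is at most quadratic in the state, so the MPC law grows at most linearly.
The back-up law does so too, and hence switching plays no role.
On a finite horizon, linear growth already gives ISSp.
The complete proof consists of Lemma~\ref{lem:growth} and Theorem~\ref{th:main}, and it needs neither a stable plant nor a terminal controller.
Inserting a high-probability disturbance bound into a pathwise estimate is a familiar step, see, e.g., \cite{Baranowski}. The point here is that the pathwise estimate need not be a stability estimate.

This proof makes full use of the order of quantifiers in the definition of ISSp, so we also examine how much more is true.
For a stable plant and nonzero noise, the decay term can be made independent of the horizon if the gain may depend on the noise level (Proposition~\ref{pr:bounded}).
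With terminal conditions and a positive feasibility margin, the latter dependence disappears as well (Theorem~\ref{th:margin}).
Under the assumptions of \cite{PF} alone, the two dependencies cannot both be removed (Proposition~\ref{pr:example}).
Although we do not need it, we also give a short proof of the Lyapunov property \cite[Theorem~2]{PF} for continuous value functions, which covers polytopic terminal regions (Theorem~\ref{th:lyap}).

Section~\ref{sec:smpc} describes the controller, and Section~\ref{sec:issp} contains the stability results.
The example follows in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} concludes.

\noindent\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\lambda_{\min}(\cdot)$ for the smallest eigenvalue.
For a random vector $w$ and $p>0$, let $\|w\|_{L^p}=\E[\|w\|^p]^{1/p}$.
The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual classes of comparison functions.

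\section{Stochastic MPC with a Back-Up Controller}\label{sec:smpc}

The plant is
\begin{equation}\label{eq:system}
x_{k+1}=Ax_k+Bu_k+w_k ,
\end{equation}
with state $x_k\in\R^n$, input $u_k$ and disturbance $w_k$.

\begin{assumption}\label{as:noise}
The $w_k$ are independent and identically distributed, with mean zero and finite covariance $\Sigma^w$.
\end{assumption}

Throughout, we fix $p>0$ such that $\sigma:=\|w_k\|_{L^p}<\infty$. The choice $p=2$ is always possible.
The state and input constraints are bounded polytopes $\X=\{x\mid H_jx\le h_j\ \forall j\}$ and $\U$, each containing the origin in its interior.

\subsection{Controller Formulation}

Let $N\ge1$ be the prediction horizon.
The chance constraints are imposed through the tightened sets
\begin{equation*}
\Z_i=\Big\{z \;\Big|\; H_jz\le h_j-\psi_j\sqrt{H_j\Sigma_iH_j^\top}\ \ \forall j\Big\},
\end{equation*}
where $\psi_j\ge0$ and $\Sigma_i=\sum_{l=0}^{i-1}A^l\Sigma^w(A^l)^\top$.
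The terminal region $\Z_f\subseteq\Z_N$ is closed and convex and contains the origin.
Since $\Sigma_i$ increases with $i$,
\begin{equation}\label{eq:nested}
0\in\Z_f\subseteq\Z_N\subseteq\dots\subseteq\Z_0=\X .
\end{equation}

A state $x$ and an input sequence $\mathbf u=(u_0,\dots,u_{N-1})$ generate the prediction $z_0=x$, $z_{i+1}=Az_i+Bu_i$.
The pair $(x,\mathbf u)$ is \emph{admissible} if $u_i\in\U$ and $z_i\in\Z_i$ for $i<N$, and $z_N\in\Z_f$.
The set $\F$ of admissible pairs is compact and convex and contains $(0,0)$.
Its projection $\X_0$ onto the state is the \emph{feasible set}.
For $x\in\X_0$, the MPC solves
\begin{equation}\label{eq:mpc}
\begin{split}
V(x)&=\min\{J(x,\mathbf u)\mid(x,\mathbf u)\in\F\},\\
J(x,\mathbf u)&=\sum_{i=0}^{N-1}\ell(z_i,u_i)+V_f(z_N).
\end{split}
\end{equation}
For quadratic costs, the expected cost used in \cite{PF} differs from $J$ by a constant, and $V$ is the function called $\hat V_N$ there.
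Let $\mu(x)$ be the first optimal input if $x\in\X_0$, and let $\mu(x)=0$ otherwise.
As in \cite{PF}, we take $\mu$ to be measurable.
The closed loop is
\begin{equation}\label{eq:loop}
x_{k+1}=f(x_k)+w_k,\qquad f(x)=Ax+B\mu(x).
\end{equation}

\subsection{Remarks on the Assumptions}

We keep the numbering of the assumptions in \cite{PF}, and state in each result which of them it uses.

\begin{assumption}\label{as:schur}
All eigenvalues of $A$ have modulus less than one.
\end{assumption}

\begin{assumption}\label{as:cost}
The costs are $\ell(x,u)=x^\top Qx+u^\top Ru$ and $V_f(x)=x^\top Q_fx$ with $Q,R,Q_f\succ0$.
\end{assumption}

\begin{assumption}\label{as:terminal}
There is a matrix $K_f$ such that every $z\in\Z_f$ satisfies $-K_fz\in\U$, $(A-BK_f)z\in\Z_f$, and
$V_f((A-BK_f)z)\le V_f(z)-\ell(z,-K_fz)$.
\end{assumption}

\begin{assumption}\label{as:ball}
There is $r>0$ such that $\|x\|\le r$ implies $x\in\X_0$.
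\end{assumption}

Assumption~\ref{as:ball} is weaker than its counterpart in \cite{PF}, which requires $\X_0$ to contain an ellipsoid $\{x^\top Px\le\gamma\}$ with $\gamma$ larger than a certain multiple of $\mathrm{Tr}(P\Sigma^w)$.
Convexity of $\Z_f$ is implicit in \cite[Proposition~2]{PF}.
The condition $0\in\Z_f$ follows there from Assumptions~\ref{as:cost} and~\ref{as:terminal}, because the terminal controller steers the points of $\Z_f$ to the origin within $\Z_f$.

\section{Probabilistic Input-to-State Stability}\label{sec:issp}

After recalling ISSp, we derive the growth bound and deduce the main theorem from it.
The last two subsections contain complements on which that proof does not depend.

\subsection{Input-to-State Stability in Probability}

Since \eqref{eq:loop} is time-invariant, we let trajectories start at time zero.

\begin{definition}[From \cite{Culbertson,PF}]\label{def:issp}
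System \eqref{eq:loop} is ISSp with respect to $L^p$ if, for every $\varepsilon\in(0,1)$, horizon $M\ge1$ and disturbance distribution in $L^p$, there are $\beta\in\mathcal{KL}$ and $\rho\in\mathcal K$ such that, for all $x_0\in\R^n$,
\begin{equation}\label{eq:issp}
\bbP\big[\|x_i\|\le\beta(\|x_0\|,i)+\rho(\sigma)\ \ \forall i\le M\big]\ge1-\varepsilon .
\end{equation}
\end{definition}

Given $\varepsilon$ and $M$, put $\bar w=\max_{0\le j<M}\|w_j\|$ and $m=(M/\varepsilon)^{1/p}$. Then
\begin{equation}\label{eq:markov}
\bbP[\bar w\le m\sigma]\ge1-\varepsilon .
\end{equation}
This is clear for $\sigma=0$.
For $\sigma>0$, Markov's inequality gives $\bbP[\|w_j\|>m\sigma]\le m^{-p}=\varepsilon/M$, and we sum over $j$.

When we call $\beta$ or $\rho$ independent of the distribution, we regard the controller as fixed.

\subsection{Linear Growth of the Control Policy}

Let $q=\lambda_{\min}(Q)$, let $\lambda$ be the maximum of $J$ on $\F$, and let $c=\lambda/r^2$.
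Quadratic bounds on MPC value functions are standard, cf.\ \cite[Chapter~2]{Rawlings}. Here they follow from scaling.

\begin{lemma}\label{lem:growth}
Under Assumptions \ref{as:cost} and \ref{as:ball}, $q\|x\|^2\le V(x)\le c\|x\|^2$ on $\X_0$, and there is $L\ge1$ such that $\|f(x)\|\le L\|x\|$ on $\R^n$.
\end{lemma}

\begin{proof}
If $(y,\mathbf u)\in\F$ and $t\in[0,1]$, then $(ty,t\mathbf u)\in\F$ and $J(ty,t\mathbf u)=t^2J(y,\mathbf u)$. Hence
\begin{equation}\label{eq:scaling}
V(ty)\le t^2V(y)\qquad\text{for } y\in\X_0,\ t\in[0,1].
\end{equation}
Let $x\in\X_0$.
If $\|x\|\ge r$, then $V(x)\le\lambda\le c\|x\|^2$.
Otherwise $x=ty$ with $\|y\|=r$ and $t=\|x\|/r$, and \eqref{eq:scaling} gives $V(x)\le t^2\lambda=c\|x\|^2$.
Keeping only the first stage cost in \eqref{eq:mpc}, we obtain
\begin{equation*}
q\|x\|^2+\lambda_{\min}(R)\|\mu(x)\|^2\le V(x)\le c\|x\|^2 .
\end{equation*}
As $\mu$ vanishes outside $\X_0$, we can take $L=1+\|A\|+\|B\|\sqrt{c/\lambda_{\min}(R)}$.
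\end{proof}

\subsection{ISSp under the Combined Control Policy}

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:noise}, \ref{as:cost} and \ref{as:ball}, the closed loop \eqref{eq:loop} is ISSp with respect to $L^p$.
The functions $\beta$ and $\rho$ can be chosen to depend only on $L$, $M$, $\varepsilon$ and $p$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:growth} gives $\|x_{i+1}\|\le L\|x_i\|+\bar w$ for $i<M$. By induction,
\begin{equation*}
\|x_i\|\le L^M\big(\|x_0\|+M\bar w\big)\qquad\text{for all } i\le M .
\end{equation*}
In view of \eqref{eq:markov}, inequality \eqref{eq:issp} holds with $\beta(s,i)=2^{M-i}L^Ms$ and $\rho(s)=mML^Ms$.
\end{proof}

This proves \cite[Theorem~3]{PF}, whose proof there relies on all five assumptions.
The statement in \cite{PF} lists only Assumptions \ref{as:noise}, \ref{as:schur} and \ref{as:ball}, and we cover this reading too.
The argument is a pathwise form of the observation in \cite{Hokayem} that bounded inputs cannot destabilize a stable plant.

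\begin{proposition}\label{pr:bounded}
Let Assumptions \ref{as:noise} and \ref{as:schur} hold, and let $\sigma>0$.
Then \eqref{eq:system} is ISSp under every measurable policy with values in $\U$, with a function $\beta$ that depends only on $A$.
\end{proposition}

\begin{proof}
Choose $C\ge1$ and $\theta\in(0,1)$ with $\|A^i\|\le C\theta^i$ for all $i$.
Put $G=C/(1-\theta)$ and $b=\max_{u\in\U}\|Bu\|$.
From $x_i=A^ix_0+\sum_{j<i}A^{i-1-j}(Bu_j+w_j)$, we get
\begin{equation}\label{eq:bounded}
\|x_i\|\le C\theta^i\|x_0\|+G(b+\bar w)\qquad\text{for all } i\le M .
\end{equation}
By \eqref{eq:markov}, we can take $\beta(s,i)=C\theta^is$ and $\rho(s)=G(m+b/\sigma)s$.
\end{proof}

In the remaining case $\sigma=0$, some condition on the costs is necessary.
For $A=0$, $B=N=1$, $\X=\U=\Z_f=[-2,2]$, $\ell=(u-1)^2$ and $V_f=0$, the state moves from $0$ to $1$, which violates \eqref{eq:issp}.

\subsection{An ISSp Lyapunov Function under the Stochastic MPC}

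The main technical step in \cite{PF} concerns the extension
\begin{equation*}
\tilde V(x)=\max\{V(ax)\mid a\in[0,1],\ ax\in\X_0\}
\end{equation*}
of $V$ to $\R^n$. By \eqref{eq:scaling}, it agrees with $V$ on $\X_0$.

\begin{definition}[From \cite{Culbertson,PF}]
A continuous function $W:\R^n\to[0,\infty)$ is an ISSp Lyapunov function for \eqref{eq:loop} on $\X_0$ if there are $\alpha_1,\alpha_2,\kappa\in\mathcal K_\infty$ and $\varphi\in\mathcal K$ such that, for all $x\in\X_0$, we have $\alpha_1(\|x\|)\le W(x)\le\alpha_2(\|x\|)$ and
\begin{equation*}
\E[W(f(x)+w_0)]-W(x)\le-\kappa(W(x))+\varphi(\sigma).
\end{equation*}
\end{definition}

We shift the optimal sequence only in the absence of noise, where the classical argument \cite{Mayne} applies.
The noise is then absorbed by continuity, as in the deterministic robustness theory of \cite{Limon}.

\begin{lemma}\label{lem:shift}
Under Assumptions \ref{as:cost}--\ref{as:ball}, every $x\in\X_0$ satisfies $f(x)\in\X_0$ and $V(f(x))\le(1-q/c)V(x)$.
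\end{lemma}

\begin{proof}
Let $u_0,\dots,u_{N-1}$ be optimal for $x$, with states $z_0,\dots,z_N$.
Append $u_N=-K_fz_N$ and $z_{N+1}=Az_N+Bu_N$.
By \eqref{eq:nested} and Assumption~\ref{as:terminal}, the sequence $(u_1,\dots,u_N)$ is admissible for $z_1=f(x)$ and costs at most $V(x)-\ell(x,u_0)$.
Finally, $\ell(x,u_0)\ge q\|x\|^2\ge(q/c)V(x)$ by Lemma~\ref{lem:growth}.
\end{proof}

Since $J$ and $\F$ are convex, so is $V$.
As $0\le V\le\lambda$, it follows that
\begin{equation}\label{eq:convex}
V(y+tv)\le V(y)+\lambda t\quad\text{if } y,\,y+v\in\X_0,\ t\in[0,1].
\end{equation}

\begin{theorem}\label{th:lyap}
Let Assumptions \ref{as:noise} and \ref{as:cost}--\ref{as:ball} hold.
Suppose that $\Z_f$ is a polytope or, more generally, that $V$ is continuous on $\X_0$.
Then $\tilde V$ is an ISSp Lyapunov function for \eqref{eq:loop} on $\X_0$, with comparison functions independent of the distribution.
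\end{theorem}

\begin{proof}
We first check that $V$ is continuous if $\Z_f$ is a polytope, following the idea of \cite{GKR}.
It is lower semicontinuous because $\F$ is compact and $J$ is continuous.
Since $\X_0$ is a polytope, each $y\in\X_0$ has an $\eta>0$ such that $y+\eta e\in\X_0$ for every unit vector $e$ pointing from $y$ to another point of $\X_0$.
By \eqref{eq:convex}, $V(y')\le V(y)+\lambda\|y'-y\|/\eta$ for all $y'\in\X_0$ within distance $\eta$ of $y$. So $V$ is upper semicontinuous too.

The gauge $g(x)=\inf\{s>0\mid x\in s\X_0\}$ is convex and, by Assumption~\ref{as:ball}, finite. Hence it is continuous.
By \eqref{eq:scaling}, $\tilde V(x)=V(x/\max\{1,g(x)\})$, so $\tilde V$ is continuous with values in $[0,\lambda]$.
Therefore
\begin{equation*}
\omega(s)=\max\{\tilde V(y+sv)-\tilde V(y)\mid y\in\X_0,\ \|v\|\le1\}
\end{equation*}
is continuous and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega\le\lambda$.
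For $x\in\X_0$, Lemma~\ref{lem:shift} gives
\begin{equation*}
\tilde V(f(x)+w_0)\le(1-q/c)\tilde V(x)+\omega(\|w_0\|).
\end{equation*}
Splitting according to whether $\|w_0\|\le\sqrt\sigma$ and using Markov's inequality, we find
\begin{equation*}
\E[\omega(\|w_0\|)]\le\omega(\sqrt\sigma)+\lambda\sigma^{p/2}=:\varphi(\sigma).
\end{equation*}
Take this $\varphi\in\mathcal K$ together with $\kappa(s)=qs/c$, $\alpha_1(s)=qs^2$ and $\alpha_2(s)=cs^2$.
\end{proof}

Continuity of $V$ and Assumption~\ref{as:ball} are not listed in \cite[Theorem~2]{PF}, but the continuity of $\tilde V$ rests on both there as well.
The former is obtained there from parametric quadratic programming, which presupposes a polytopic terminal region.

\subsection{Uniform Estimates under a Feasibility Margin}

The function $\beta$ in Theorem~\ref{th:main} depends on $M$, and the function $\rho$ in Proposition~\ref{pr:bounded} depends on $\sigma$.
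Both dependencies can be removed if small disturbances preserve feasibility.
We call $d>0$ a \emph{feasibility margin} if $f(x)+v\in\X_0$ for all $x\in\X_0$ and $\|v\|\le d$.

\begin{theorem}\label{th:margin}
Let Assumptions \ref{as:schur}--\ref{as:ball} hold, and let $d>0$ be a feasibility margin.
Then there are $D>0$ and $\theta\in(0,1)$ such that, for all $x_0$, all disturbance sequences and all $i\le M$,
\begin{equation}\label{eq:iss}
\|x_i\|\le D\big(\theta^i\|x_0\|+\bar w+\sqrt{\bar w/d}\,\big).
\end{equation}
The constants do not depend on $M$.
Under Assumption~\ref{as:noise}, inequality \eqref{eq:issp} thus holds with $\beta(s,i)=D\theta^is$ and $\rho(s)=D(ms+\sqrt{ms/d})$.
\end{theorem}

\begin{proof}
Choose $\theta$ in \eqref{eq:bounded} so that also $\theta^2\ge1-q/c$.
If $\bar w>d$, then $b\le b\sqrt{\bar w/d}$, and \eqref{eq:bounded} has the form \eqref{eq:iss}.

Now let $\bar w\le d$.
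Let $\tau$ be the first $i\le M$ with $x_i\in\X_0$, or $\tau=M$ if there is none.
The input vanishes before time $\tau$, so \eqref{eq:bounded} holds with $b=0$ for $i\le\tau$.
For $\tau\le i<M$, the margin keeps the state in $\X_0$.
Write $w_i=tv$ with $\|v\|=d$ and $t\le\bar w/d$.
Then \eqref{eq:convex} and Lemma~\ref{lem:shift} give $V(x_{i+1})\le\theta^2V(x_i)+\lambda\bar w/d$.
Iterating and using Lemma~\ref{lem:growth}, we obtain
\begin{equation*}
\|x_i\|\le\sqrt{\frac cq}\,\theta^{i-\tau}\|x_\tau\|+\sqrt{\frac{\lambda\bar w}{qd(1-\theta^2)}}
\end{equation*}
for $\tau<i\le M$.
Inserting $\|x_\tau\|\le C\theta^\tau\|x_0\|+G\bar w$ yields \eqref{eq:iss}.
The last claim follows from \eqref{eq:markov}.
\end{proof}

Under Assumptions \ref{as:cost} and \ref{as:terminal}, a margin exists if $\Sigma^w\succ0$, all $\psi_j>0$, and $\Z_f=\{z\mid V_f(z)\le\alpha\}$ with $\alpha>0$. This is the design used in the simulations of \cite{PF}.
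To see this, apply the shifted sequence of Lemma~\ref{lem:shift} from $f(x)+v$. It produces the states $z_{i+1}+A^iv$ for $0\le i\le N$.
For $i<N$, either $H_jA^i=0$ and $v$ does not affect the $j$th constraint, or that constraint is strictly tighter in $\Z_{i+1}$ than in $\Z_i$.
Moreover, $z_{N+1}$ lies in $(A-BK_f)\Z_f$, a compact subset of the interior of $\Z_f$.
These slacks do not depend on $x$, so the sequence is admissible for all sufficiently small $v$, uniformly in $x$.

\section{Numeric Example}\label{sec:example}

Stable discontinuous systems can fail to be robust against arbitrarily small disturbances \cite{Lazar}.
We show that switching to the back-up controller can have this effect, even when all assumptions of \cite{PF} hold.

\subsection{Controller Design}

Write $x=(\xi_1,\xi_2,\xi_3)$ and $u=(v_1,v_2)$, and let
\begin{equation*}
Ax+Bu=(v_1,\ \xi_1+v_2,\ \xi_2).
\end{equation*}
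Then $A^3=0$, so Assumption~\ref{as:schur} holds.
We choose $N=1$, $\X=[-3,3]^3$, $\U=[-1,1]\times[-\frac12,\frac12]$, $\Z_f=\U\times[-2,2]$, and the positive definite costs
\begin{align*}
\ell(x,u)&=2(2\xi_1-3\xi_3)^2+\tfrac14\xi_1^2+\xi_2^2+v_1^2+v_2^2,\\
V_f(x)&=2(2\xi_1-3\xi_3)^2+3\xi_1^2+10\xi_2^2 .
\end{align*}
For $x\in\Z_f$, the input $u=(\frac32\xi_2,-\frac12\xi_1)\in\U$ leads to $x^+=(\frac32\xi_2,\frac12\xi_1,\xi_2)\in\Z_f$, and $V_f(x^+)+\ell(x,u)=V_f(x)$.
This verifies Assumption~\ref{as:terminal}.
The feasible set is
\begin{equation*}
\X_0=[-1,1]\times[-2,2]\times[-3,3].
\end{equation*}
Fix the tightening factors $\psi_j$, for instance as the distribution-free ones in \cite{PF}.
For all sufficiently small $\Sigma^w$, we have $\Z_f\subseteq\Z_1$, and Assumption~\ref{as:ball} holds in the stronger form of \cite{PF}.
The controller is the same for all such $\Sigma^w$.

Problem \eqref{eq:mpc} separates in $v_1$ and $v_2$, and $v_1$ minimizes $12(v_1-\xi_2)^2$ over $[-1,1]$.
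Thus the MPC selects $v_1=1$ whenever $x\in\X_0$ and $\xi_2\ge1$.
In particular, $f(0,1,0)=(1,0,1)$ lies on the boundary of $\X_0$.
So the nominal successor need not be an interior feasible point. The proof of \cite[Theorem~2]{PF} uses that it is, whereas our proof of Theorem~\ref{th:lyap} does not.

\subsection{Closed-Loop Behavior}

\begin{proposition}\label{pr:example}
Let $p=2$ and $\varepsilon=\frac12$.
For the controller above, there are no $\beta\in\mathcal{KL}$ and $\rho_1,\rho_2,\ldots\in\mathcal K$ such that \eqref{eq:issp} holds with $(\beta,\rho_M)$ for every $M$ and every distribution for which the assumptions of \cite{PF} are satisfied.
\end{proposition}

\begin{proof}
For $\eta\in(0,1]$, consider the sets
\begin{align*}
S&=[0,1]\times[1,2]\times[-\tfrac12,\tfrac12]\subset\X_0,\\
S'&=\{1+\eta\}\times[-\tfrac12,\tfrac12]\times\R .
\end{align*}
Under the disturbance $w=(\eta,0,0)$, the MPC maps $S$ into $S'$, because $v_1=1$ and the nominal successor lies in $\Z_f$.
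The set $S'$ is disjoint from $\X_0$, so the back-up controller maps $x\in S'$ to $(\eta,1+\eta,\xi_2)\in S$.
All points of $S\cup S'$ have norm at least one.

Suppose that $\beta$ and the $\rho_M$ exist.
Let $x_0=(0,1,0)\in S$, and choose $M$ with $\beta(1,M)<\frac12$.
Let $w_k=(\eta,0,0)$ with probability $1-\frac1{4M}$, and $w_k=-(4M-1)(\eta,0,0)$ otherwise.
This distribution has mean zero and $\sigma=\eta\sqrt{4M-1}$.
For small $\eta$, all assumptions hold and $\rho_M(\sigma)<\frac12$.
With probability at least $\frac34$, the first $M$ disturbances all equal $(\eta,0,0)$, and then
$\|x_M\|\ge1>\beta(1,M)+\rho_M(\sigma)$.
This contradicts \eqref{eq:issp}.
\end{proof}

Hence, under the assumptions of \cite{PF}, no proof can make $\beta$ independent of the horizon while keeping $\beta$ and $\rho$ independent of the distribution.

\section{Conclusions}\label{sec:conclusions}

For quadratic costs, compact convex constraints containing the origin, and feasibility near the origin, ISSp of linear stochastic MPC with zero back-up input follows from linear growth of the control law.
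The brevity of the argument also shows that ISSp alone says little about long-term behavior.
For stable plants with standard terminal conditions, a positive feasibility margin yields an estimate that is uniform in time and in the disturbance. Without a margin, such an estimate can fail.

Our counterexample relies on a strongly skewed distribution.
We leave open whether a horizon-independent decay term and a common gain exist without a margin when the noise is restricted to, for example, Gaussian distributions.

\end{document}
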